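\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\def\calD{{\mathcal D}}
\def\calL{{\mathcal L}}
\def\oo{{\mathbf o}}
\def\LB{{\mathrm{LB}}}
\def\OPT{{\mathrm{OPT}}}
\def\cut{{\mathrm{cut}}}
\def\gap{{\mathrm{gap}}}
\def\myparagraph#1{\vspace{5pt}\noindent{\bf #1~~}}

\begin{document}

\title{Minimizing pairwise $k$-submodular functions\\ in almost-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-submodular relaxation of an energy with $k$ labels reveals a part of an optimal labeling, as roof duality does for two labels. Roof duality costs one maxflow computation. For $k\ge 3$, reductions to flows were known only for special pairwise terms, such as those of the Potts model. Some pairwise terms have no graph cut representation in the standard encoding, and the general case was solved by linear programming. We show that \emph{any} sum of $m$ unary and pairwise $k$-submodular terms with integer values bounded by $U$ can be minimized exactly by $O(k^7\log^4(kmU))$ min-cost flow computations. This gives a deterministic algorithm with running time $m^{1+o(1)}(k\log U)^{O(1)}$. The algorithm also describes all minimizers and finds one with the largest number of labeled nodes.

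The method rests on a structure theorem: the dual of the basic LP has optimal solutions whose residual terms are approximated by cut functions, and one of them can always be approached by a flow. We also obtain almost-linear algorithms for pairwise tree-submodular functions, and for exact MAP inference when $k$ and the relaxation gap are bounded.
\end{abstract}

\section{Introduction}

We study how fast partial optimality can be computed for a pairwise energy with arbitrary cost tables. For two labels the standard tool is \emph{roof duality}~\cite{HHS}, which is solved by a single maxflow computation~\cite{BorosHammer}. Gridchyn and Kolmogorov~\cite{GK} proposed \emph{$k$-submodular relaxations} as its counterpart for $k$ labels. They showed that a minimizer of such a relaxation is partially optimal. For the Potts model they solved both this relaxation and the related problem of Kovtun~\cite{Kovtun} with $O(\log k)$ maxflow computations. For other energies they pointed to the theorem of Thapper and \v{Z}ivn\'y~\cite{TZ} that the basic LP of a $k$-submodular sum is tight. General LP solvers~\cite{CLS}, however, give worst-case bounds that are more than quadratic in the size of the graph.

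It is natural to look for a graph construction instead. Iwata, Wahlstr\"om and Yoshida~\cite{IWY} found one for the \emph{basic} terms: unary terms, relaxed permutation constraints and relaxed constraints $(x_i=a)\vee(x_j=b)$. They asked whether all pairwise $k$-submodular terms can be represented in this way. Iwamasa~\cite{Iwamasa} proved that the answer is negative for every $k\ge3$, even if auxiliary nodes are allowed.

We show that pairwise $k$-submodular minimization reduces to flows nevertheless. The number of min-cost flow computations is polynomial in $k$ and polylogarithmic in the other parameters. Together with~\cite{Chen,Brand}, this gives a running time that is almost linear in the size of the graph. To our knowledge no subquadratic bound was known, even for $k=3$.

The algorithm improves a reparametrization of the function. It approximates each residual term by a small network and uses flows in these networks to close a fixed fraction of the duality gap. This outline is due to Axiotis et al.~\cite{Axiotis}, who used it for sums of submodular functions together with the cut approximation of~\cite{Devanur}. In their setting a reparametrized term is again submodular. In ours it need not be $k$-submodular, and on the original labels it can be an arbitrary non-negative table. Most of the paper deals with this difficulty. We identify a convex class of \emph{regular} reparametrizations for which a cut approximation exists. We then prove that from any of them some flow leads towards a regular optimal one, and show how to make comparable progress without knowing that flow.

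\myparagraph{Other related work}
The class of $k$-submodular functions was introduced in~\cite{KolTree,HK}, and relaxations for $k=2$ were studied in~\cite{KolRoof}. Hirai and Iwamasa~\cite{HI} showed that a pairwise term has a unique tightest $k$-submodular relaxation. Hirai and Oki~\cite{HO} described the set of all minimizers of a $k$-submodular function and computed it by flows in the network representable case. Sums of basic terms are used in fixed-parameter algorithms~\cite{IWY} and in algorithms for multiflows~\cite{Hirai}.

\section{Preliminaries}\label{sec:prelim}

Let $\calL$ be a set of $k\ge2$ labels and let $\calD=\calL\cup\{\oo\}$, where $\oo$ means ``unlabeled''. Commutative operations $\sqcap,\sqcup$ on $\calD$ are given by $a\sqcap a=a\sqcup a=a$, $\oo\sqcap a=\oo$ and $\oo\sqcup a=a$ for $a\in\calD$, and by $a\sqcap b=a\sqcup b=\oo$ for distinct $a,b\in\calL$. They act on labelings component-wise. A function $g$ is \emph{$k$-submodular} if $g(x\sqcap y)+g(x\sqcup y)\le g(x)+g(y)$ for all $x,y$. We consider functions
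\begin{equation}
g(x)=\sum_{i\in V}g_i(x_i)+\sum_{(i,j)\in E}g_{ij}(x_i,x_j),\qquad x\in\calD^V,
\label{eq:g}
\end{equation}
in which every term is $k$-submodular and takes integer values in $[-U,U]$, with $U\ge2$. We write $m=|V|+|E|$ and $\OPT=\min g$. A labeling $x$ is identified with the set $S(x)=\{(i,x_i)\mid x_i\ne\oo\}\subseteq V\times\calL$. The expression $[\cdot]$ equals 1 if its argument is true and 0 otherwise, and $z_+=\max\{z,0\}$.

\begin{thm}\label{th:main}
There is a deterministic algorithm that, given function~\eqref{eq:g}, computes
\begin{itemize}
\item[(a)] a directed graph with $O(km)$ arcs on the nodes $(V\times\calL)\cup\{s,t\}$ such that a labeling $x$ minimizes $g$ if and only if no arc leaves $S(x)\cup\{s\}$;
\item[(b)] a minimizer of $g$ that labels every node labeled by some minimizer.
\end{itemize}
It solves $O(k^7\log^4(kmU))$ min-cost flow problems with $O(k^3m)$ arcs each, and its total running time is $m^{1+o(1)}(k\log U)^{O(1)}$.
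\end{thm}

\myparagraph{Normalization}
We use the letter $\varphi$ for a single pairwise term, and call the labels of its two arguments \emph{left} and \emph{right}. Every statement about $\varphi$ has a mirror image, obtained by exchanging the two sides.

Subtract constants so that all terms vanish when their arguments equal $\oo$. Then $k$-submodularity gives
\begin{align}
\varphi(a,b)&\le\varphi(a,\oo)+\varphi(\oo,b) &&(a,b\in\calD), \label{eq:sub}\\
\varphi(a,b)+\varphi(a',b)&\ge2\varphi(\oo,b) &&(a,a'\in\calL,\ a\ne a',\ b\in\calD), \label{eq:pair}
\end{align}
and the mirror image of~\eqref{eq:pair}. Unary terms satisfy $g_i(a)+g_i(a')\ge0$ for distinct $a,a'\in\calL$. For $a\in\calL$ let $\chi_a$ be the indicator function of $a$ on $\calD$, and let $\sigma_a$ be the function equal to $1$ at $a$, to $0$ at $\oo$ and to $-1$ elsewhere. We may also assume that
\begin{equation}
\varphi(a,\oo)\ge0,\qquad\varphi(\oo,b)\ge0\qquad(a,b\in\calL).
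\label{eq:nonneg}
\end{equation}
Indeed, suppose that $\varphi(p,\oo)=-\lambda<0$. For every $b\in\calD$ the difference $\varphi(a,b)-\varphi(\oo,b)$ is at most $-\lambda$ for $a=p$ by~\eqref{eq:sub}. By~\eqref{eq:pair} it is then at least $\lambda$ for all other $a\in\calL$. So we can add $\lambda\sigma_p$ to $\varphi$ as a function of its left argument, and subtract it from the corresponding unary term. This preserves~\eqref{eq:sub}, \eqref{eq:pair} and the inequality for unary terms, and it makes $\varphi(\cdot,\oo)$ non-negative. After doing the same on the right we have $|\varphi|\le6U$.

We will also need the inequality
\begin{equation}
\varphi(a,b)+\varphi(a',b')\ge0\qquad\text{for distinct }(a,b),(a',b')\in\calL^2.
\label{eq:two}
\end{equation}
If $a=a'$ or $b=b'$, it follows from~\eqref{eq:pair} and~\eqref{eq:nonneg}. Otherwise~\eqref{eq:pair} and~\eqref{eq:sub} bound the left-hand side from below by $2\varphi(\oo,b)+2\varphi(a',\oo)-2\varphi(a',b)\ge0$.

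\myparagraph{Messages}
A \emph{message} for $\varphi$ is a pair $(u,v)$ of functions on $\calD$ that vanish at $\oo$. Its \emph{residual} is
\[
r(a,b)=\varphi(a,b)-u(a)-v(b),
\]
and the message is \emph{feasible} if $r\ge0$ on $\calD^2$. Let $h$ consist of one feasible message for every edge. For $(i,a)\in V\times\calL$ let $H(i,a)$ be the sum of $g_i(a)$ and of the values at $a$ of all message components that belong to node $i$. Put
\[
\LB(h)=\sum_{\ell\in V\times\calL}\min\{0,H(\ell)\}.
\]
This is a concave function of $h$. It is a lower bound on $\OPT$, since
\begin{equation}
g(x)-\LB(h)=\sum_{(i,j)\in E}r_{ij}(x_i,x_j)+\sum_{\ell\in S(x)}H(\ell)_++\sum_{\ell\notin S(x)}(-H(\ell))_+ .
\label{eq:gap}
\end{equation}

\begin{defn}
Let $K\ge1$. A feasible message is \emph{$K$-regular} if
\begin{equation}
r(\oo,b)\le K\,\bigl(r(a,b)+r(a',b)\bigr)\qquad(a,a',b\in\calL,\ a\ne a')
\label{eq:reg}
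\end{equation}
and the mirror images of these inequalities hold.
\end{defn}

Informally, a regular residual may say ``label $b$ forces label $a$'', which is an arc of a network. It may not say ``label $b$ forces $a$ or $a'$''.

A \emph{star} is a pair $(A,b)$, where the \emph{center} $b\in\calL$ is a right label and $A\subseteq\calL$ is a non-empty set of left labels, called \emph{leaves}. Mirror images $(a,B)$ are also called stars. We extend $\varphi$ to stars by
\[
\varphi(A,b)=\varphi(\oo,b)+\sum_{a\in A}\bigl(\varphi(a,b)-\varphi(\oo,b)\bigr),
\]
and extend $r$ by the same formula. Then $r(A,b)=\varphi(A,b)-\sum_{a\in A}u(a)-v(b)$.

\begin{defn}
A \emph{pointer map} $\pi$ assigns to every left or right label either a label of the opposite side or $\oo$. A \emph{$\pi$-star} is a star whose leaves all point to its center. A feasible message is \emph{$\pi$-compatible} if its residual is non-negative on all $\pi$-stars.
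\end{defn}

We say that $h$ has one of these properties if all its messages do. The following structure theorem is the core of the paper.

\begin{thm}\label{th:dual}
Choose an arbitrary pointer map for every edge. There exists a $k$-regular $h^\ast$ that is compatible with these maps and satisfies $\LB(h^\ast)=\OPT$.
\end{thm}

Section~\ref{sec:alg} describes the algorithm and proves Theorem~\ref{th:dual}. Section~\ref{sec:details} completes the proof of Theorem~\ref{th:main}. Section~\ref{sec:app} gives consequences for general energies and for trees.

\section{Minimization algorithm}\label{sec:alg}

\myparagraph{The network}
Let $h$ be $K$-regular. We build a network on the nodes $(V\times\calL)\cup\{t\}$, to which each edge $(i,j)$ contributes its own arcs. Fix this edge, and identify its left and right labels with the nodes $\{i\}\times\calL$ and $\{j\}\times\calL$. We call these $2k$ nodes the \emph{ports} of the edge. For a left label $a$ choose $\pi(a)\in\arg\min_{b\in\calD}r(a,b)$, and put
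\[
\rho_1(a)=r(a,\pi(a)),\qquad \rho_2(a)=\min_{b\in\calD-\{\pi(a)\}}r(a,b).
\]
Do the same for right labels. This defines a pointer map $\pi$. Every port $\ell$ gets the following arcs:
\begin{itemize}
\item $\ell\to t$ with capacity $\rho_1(\ell)/8$;
\item $\ell\to\pi(\ell)$ with capacity $\rho_2(\ell)/8$, provided that $\pi(\ell)\ne\oo$;
\item $t\to\ell$ with infinite capacity.
\end{itemize}
For a set $S$ of ports, $\cut(S)$ is the total capacity of those arcs of the edge that leave $S$.

\begin{prop}\label{prop:cut}
Let $a,b\in\calD$, and let $S$ consist of the left port $a$ and the right port $b$, with $\oo$ omitted. Then $2\,\cut(S)\le r(a,b)\le8K\,\cut(S)$.
\end{prop}
\begin{proof}
Suppose that $a\ne\oo$. We have $\rho_1(a)\le r(a,b)$. If the arc $a\to\pi(a)$ leaves $S$, then $\pi(a)\ne b$ and so $\rho_2(a)\le r(a,b)$. Thus each port contributes at most $r(a,b)/4$ to $\cut(S)$, which proves the first inequality.

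The second one is trivial for $S=\varnothing$. Let $S=\{a\}$. If $\pi(a)=\oo$, then $r(a,\oo)=8\,\cut(S)$. Otherwise $8\,\cut(S)=\rho_1(a)+\rho_2(a)$. In that case either $\rho_2(a)=r(a,\oo)$, or both minima are attained in $\calL$ and regularity applies. The case $S=\{b\}$ is symmetric.

Now let $|S|=2$. If one port points to the other, then $r(a,b)$ equals its value $\rho_1$, which is at most $8\,\cut(S)$. Otherwise $\cut(S)=\cut(\{a\})+\cut(\{b\})$, while $r(a,b)\le r(a,\oo)+r(\oo,b)$ by~\eqref{eq:sub}.
\end{proof}

A \emph{flow} $\xi$ assigns to every arc a finite value between zero and its capacity. We do not require conservation. For an edge and its port $\ell$, let $\partial\xi(\ell)$ be the net outflow from $\ell$ along the arcs of this edge. Adding these numbers to the messages gives a new collection $h+\partial\xi$. The net outflow from a set $S$ is at most $\cut(S)$. By Proposition~\ref{prop:cut}, the new residuals $r^\xi$ therefore satisfy
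\begin{equation}
r^\xi\ge r/2\quad\text{on }\calD^2 .
\label{eq:half}
\end{equation}
In particular, $h+\partial\xi$ is feasible for every flow. The next proposition explains the role of compatibility.

\begin{prop}\label{prop:reach}
Let $h^\ast$ be compatible with the pointer maps of $h$, and let $0\le\epsilon\le1/(8K)$. Then there is a flow $\xi^\ast$ with $h+\partial\xi^\ast=(1-\epsilon)h+\epsilon h^\ast$.
\end{prop}
\begin{proof}
Fix an edge and view $\Delta=h^\ast-h$ as an additive function on sets of its ports. The arcs out of $t$ have infinite capacity. By Gale's feasibility theorem~\cite{Gale}, it thus suffices to show that $\Delta(S)\le8K\,\cut(S)$ for every set $S$ of ports.

The pointers inside $S$ form a bipartite digraph. By Richardson's theorem~\cite{Richardson}, a digraph without odd cycles has an independent set $I$ such that every other node receives an arc from $I$. Take the nodes of $S-I$ as centers, and the nodes of $I$ pointing to them as leaves. This partitions $S$ into $\pi$-stars and single ports $\ell$ with $\pi(\ell)\notin S$.

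Let $r^\ast$ be the residual of $h^\ast$. The value of $\Delta$ on a $\pi$-star $(A,b)$ is
\[
r(A,b)-r^\ast(A,b)\le r(A,b)=\sum_{a\in A}\rho_1(a)-(|A|-1)\,r(\oo,b)\le\sum_{a\in A}\rho_1(a).
\]
For a single port, say a left port $a$, Proposition~\ref{prop:cut} gives $\Delta(a)\le r(a,\oo)\le8K\,\cut(\{a\})$. The arcs from leaves to $t$ and the arcs out of single ports are all distinct, and they all leave $S$. Summing the bounds proves the claim.
\end{proof}

\myparagraph{Preserving regularity}
By Theorem~\ref{th:dual} and Proposition~\ref{prop:reach}, some flow closes an $\epsilon$-fraction of the gap and keeps the messages $K$-regular. A flow that only maximizes $\LB$ need not preserve regularity. We will enforce it approximately by multiplicative weights~\cite{PST,AHK}. For this, each violation has to be bounded on the scale of its own inequality.

From now on let $k\le K\le2k$. Let $j$ index one of the inequalities~\eqref{eq:reg} or their mirror images, over all edges. Suppose it involves the left labels $a,a'$ and the right label $b$, and put $R_j=r(a,b)+r(a',b)$. After a flow $\xi$ its violation is
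\begin{align*}
P_j(\xi)&=r^\xi(\oo,b)-K\bigl(r^\xi(a,b)+r^\xi(a',b)\bigr)\\
&=P_j(0)+K\,\partial\xi(a)+K\,\partial\xi(a')+(2K-1)\,\partial\xi(b),
\end{align*}
where $-KR_j\le P_j(0)\le0$. This is an affine function of the flows on at most $6k$ arcs. Its non-zero coefficients have absolute values between $K-1\ge K/2$ and $2K$.

The arcs with positive coefficients are of two kinds. Arcs that leave $a$ or $a'$ and do not enter $b$ have coefficient $K$ and total capacity at most $R_j/4$. Arcs that leave $b$ have total capacity at most $(\rho_1(b)+\rho_2(b))/8\le R_j/8$. Hence
\begin{equation}
\text{the arcs with positive coefficients contribute at most $KR_j/2$ to $P_j(\xi)$.}
\label{eq:positive}
\end{equation}
If $R_j=0$, the inequality can therefore never be violated, and we discard it.

Otherwise let $W_j$ be the power of two in $[R_j,2R_j)$. Obtain $\tilde P_j$ from $P_j$ by replacing the flow on each arc with a negative coefficient by the minimum of that flow and $W_j$. The function $\tilde P_j$ is convex and separable over arcs, and
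\begin{equation}
\tilde P_j\ge P_j,\qquad P_j(\xi)\le0\ \Rightarrow\ \tilde P_j(\xi)\le0,\qquad|\tilde P_j|\le26k^2W_j .
\label{eq:trunc}
\end{equation}
For the middle claim, note that a truncated arc contributes at most $-KR_j/2$ and use~\eqref{eq:positive}. The last claim follows from~\eqref{eq:positive} and from $\tilde P_j\ge-KR_j-6k\cdot2KW_j$.

Let $\Lambda$ be the least power of two with $\Lambda\ge26k^2$, and put $\Phi_j=\tilde P_j/(\Lambda W_j)\in[-1,1]$. Let $J$ consist of the indices that were not discarded and of an extra index $0$ with $\Phi_0\equiv0$. Then $|J|\le k^3m$.

\myparagraph{Parameters}
We use the following values.
\begin{itemize}
\item $\epsilon$ is the largest power of two with $\epsilon\le1/(16k)$.
\item $T$ is the least integer with $(1-\epsilon/2)^T\cdot16kmU<1/(64k^2m)$.
\item $\eta$ is the largest power of two with $\eta\le k/(8\Lambda T)$, and $\delta=\epsilon\eta/4$.
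\item $N$ is the least power of two with $N\ge\delta^{-2}\ln(k^3m)$.
\end{itemize}
Thus $T=O(k\log(kmU))$ and $N=O(k^4T^2\log(km))$.

\begin{algorithm}[ht]
\caption{~~{\tt REFINE}($g$)}\label{alg}
\begin{algorithmic}[1]
\STATE set all messages to $-6U$ on $\calL$; set $K:=k$ and $\Gamma:=16kmU$
\FOR{$T$ phases}
\STATE build the network of $h$ and the functions $\Phi_j$; set $y_j:=1$ for $j\in J$
\FOR{$\nu=1,\ldots,N$}
\STATE compute a flow $\xi^\nu$ that minimizes $\displaystyle\frac{\sum_jy_j\Phi_j(\xi)}{\sum_jy_j}-\frac{\eta}{\Gamma}\,\LB(h+\partial\xi)$
\STATE set $y_j:=y_j\,(1+\delta\,\Phi_j(\xi^\nu))$ for $j\in J$
\ENDFOR
\STATE let $\bar\xi$ be the average of $\xi^1,\ldots,\xi^N$
\STATE set $h:=h+\partial\bar\xi$, \ $K:=K+8\eta\Lambda$, \ $\Gamma:=(1-\epsilon/2)\Gamma$
\ENDFOR
\STATE return $h$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{th:alg}
After line 1 and after every phase of Algorithm~\ref{alg}, the collection $h$ is $K$-regular, $K\le2k$, and $\OPT-\LB(h)\le\Gamma$.
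\end{thm}

\subsection{Proof of Theorems~\ref{th:dual} and~\ref{th:alg}}\label{sec:proofs}

We start from feasible messages of the form $(\lambda\sigma_a,\mu\sigma_b)$ with $\lambda,\mu\ge0$. Vectors of this shape appear in the min-max theorem of Huber and Kolmogorov~\cite{HK}. Their negative entries have total mass $(k-1)(\lambda+\mu)$. We want to reduce this mass to $\lambda+\mu$, that is, to find a message
\begin{equation}
\begin{gathered}
u=\lambda\chi_a-n,\qquad v=\mu\chi_b-n',\qquad n,n'\ge0,\qquad n(a)=n'(b)=0,\\
|n'|\le\mu,\qquad|n|+|n'|\le\lambda+\mu,
\end{gathered}
\label{eq:shape}
\end{equation}
where $|n|$ is the sum of the entries of $n$. The next lemma says that this budget also pays for the stars at any two centers on each side. One center will be used for compatibility and the other for regularity.

\begin{lemma}\label{lem:two}
Let $a,b\in\calL$ and $\lambda,\mu\ge0$ be such that $(\lambda\sigma_a,\mu\sigma_b)$ is feasible. Let $X$ be a set of at most two left labels and $Y$ a set of at most two right labels. There is a feasible message of the form~\eqref{eq:shape} such that
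\[
r(A,d)\ge0\ \text{ if }a\notin A\text{ or }d\in Y,\qquad\quad r(c,B)\ge0\ \text{ if }b\notin B\text{ or }c\in X.
\]
\end{lemma}
\begin{proof}
Say that a right label $d$ \emph{attracts} a left label $c$ if $\varphi(c,d)<\varphi(\oo,d)$, and similarly with the sides exchanged. By~\eqref{eq:pair}, each label attracts at most one label. Consider a message that satisfies the first line of~\eqref{eq:shape}. Since $u(c)\le0$ for $c\ne a$,
\begin{equation}
r(c,d)<r(\oo,d)\quad\Rightarrow\quad c=a\ \text{ or }\ d\text{ attracts }c.
\label{eq:attract}
\end{equation}
Deleting all other leaves from a star does not increase its residual. If at most one leaf remains, the result is a value of $r$ on $\calD^2$. So besides feasibility we only have to check the stars $(\{a,c\},d)$ in which $d\in Y$ attracts $c\ne a$, and their mirror images. Feasibility at $(a,b)$ and at pairs containing $\oo$ follows from the hypothesis and~\eqref{eq:nonneg}.

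In the rest of the proof $c$ ranges over $\calL-\{a\}$ and $d$ over $\calL-\{b\}$. For any distinct $a_1,a_2\in\calL$ and any $b_1\in\calL$, inequality~\eqref{eq:pair} gives
\begin{equation}
\varphi(\{a_1,a_2\},b_1)\ \ge\ \tfrac12\bigl(\varphi(a_1,b_1)+\varphi(a_2,b_1)\bigr)\ \ge\ \varphi(\oo,b_1).
\label{eq:star}
\end{equation}

\myparagraph{Row $a$ and column $b$}
Choose $q\in\arg\min_d\varphi(a,d)$ and $p\in\arg\min_c\varphi(c,b)$. Define
\begin{align*}
\tau&=\max\bigl\{0,\ \lambda-\varphi(a,q),\ [a\in X]\cdot(\lambda+\mu-\varphi(a,\{b,q\}))\bigr\},\\
\gamma&=\max\bigl\{0,\ \mu-\varphi(p,b),\ [b\in Y]\cdot(\lambda+\mu-\varphi(\{a,p\},b))\bigr\}.
\end{align*}
We claim that
\begin{align}
\tau&\le\mu, & \varphi(a,d)+2\tau[d=q]&\ge\lambda+\tau, \label{eq:tau}\\
\gamma&\le\lambda, & \varphi(c,b)+2\gamma[c=p]&\ge\mu+\gamma. \label{eq:gamma}
\end{align}
By symmetry it suffices to prove~\eqref{eq:tau}. The hypothesis and~\eqref{eq:star} give $\varphi(a,q)\ge\lambda-\mu$ and $\varphi(a,\{b,q\})\ge\varphi(a,\oo)\ge\lambda$. Hence $\tau\le\mu$. If $d=q$ or $\tau=0$, the second inequality follows from $\varphi(a,d)\ge\varphi(a,q)\ge\lambda-\tau$. Otherwise we use $\lambda\le\varphi(a,\oo)$ and $\lambda+\mu\le\varphi(a,b)$ to get $\tau\le\varphi(a,\oo)-\varphi(a,q)$. Then~\eqref{eq:pair} gives $\varphi(a,d)\ge\varphi(a,\oo)+\tau\ge\lambda+\tau$.

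\myparagraph{Negative entries}
Let $\theta=(-\min_{\calL^2}\varphi)_+$. By the hypothesis, $\theta\le\lambda+\mu$. Suppose that $\theta>0$. By~\eqref{eq:two}, the minimum is attained at a single pair $(c^\ast,d^\ast)$, and $\varphi\ge\theta$ on the rest of $\calL^2$. This pair is not $(a,b)$. Put
\[
\theta_1=\begin{cases}-\theta&\text{if }c^\ast=a\\ \theta&\text{otherwise,}\end{cases}\qquad
\theta_2=\begin{cases}-\theta&\text{if }d^\ast=b\\ \theta&\text{otherwise,}\end{cases}\qquad
\theta_0=\frac{\theta_1+\theta_2}2\in\{0,\theta\}.
\]
If $\theta=0$, set all three numbers to zero and let $c^\ast$ be arbitrary. In both cases
\begin{equation}
\varphi(a,d)\ge\theta_1,\qquad\varphi(c,b)\ge\theta_2,\qquad\varphi(c,d)\ge\theta-2\theta_0[c=c^\ast].
\label{eq:theta}
\end{equation}
Moreover,
\begin{equation}
2\tau\le\lambda+\mu-\theta_1,\qquad2\gamma\le\lambda+\mu-\theta_2.
\label{eq:halves}
\end{equation}
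We check the first inequality for each possible value of $\tau$. For $\tau=0$ it follows from $\theta\le\lambda+\mu$. For $\tau=\lambda-\varphi(a,q)$ it is the sum of $\tau\le\lambda-\theta_1$ and $\tau\le\mu$. In the remaining case~\eqref{eq:star} gives $2\tau\le2(\lambda+\mu)-\varphi(a,b)-\varphi(a,q)\le\lambda+\mu-\theta_1$.

\myparagraph{The message}
Put $\alpha=\frac12(\lambda-\tau-\theta)_+$ and $\beta=\frac12(\mu-\gamma-\theta)_+$. Let $C$ be the set of labels $c\ne a$ attracted by labels in $Y-\{b\}$, so that $|C|\le|Y-\{b\}|$. Define
\[
n'=\tau\chi_q,\qquad n=\gamma\chi_p+\theta_0\chi_{c^\ast}+\alpha\sum_{c\in C}\chi_c+\beta\sum_{c\in X-\{a\}}\chi_c .
\]
We have $n(a)=0$, because $\theta_0=0$ when $c^\ast=a$.

The residual is non-negative at the pairs $(a,d)$ and $(c,b)$ by~\eqref{eq:tau} and~\eqref{eq:gamma}. It is non-negative at $(c,d)$, since~\eqref{eq:theta} gives $\varphi(c,d)\ge-\theta_0[c=c^\ast]$. If $a$ attracts some $d\ne b$, then $d=q$. The star with center $a\in X$ is thus covered by the definition of $\tau$. Likewise, the star with center $b\in Y$ is covered by the definition of $\gamma$.

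Let $d\in Y-\{b\}$ attract $c$. By~\eqref{eq:star}, \eqref{eq:tau} and~\eqref{eq:theta},
\[
\lambda-n'(d)-\varphi(\{a,c\},d)\le\tfrac12\bigl(\lambda-\tau-\varphi(c,d)\bigr)\le\alpha+\theta_0[c=c^\ast]\le n(c),
\]
so $r(\{a,c\},d)\ge0$. Finally, let $c\in X-\{a\}$. By~\eqref{eq:star}, \eqref{eq:gamma} and~\eqref{eq:theta},
\[
\mu-\varphi(c,\{b,d\})\le\gamma[c=p]+\tfrac12\bigl(\mu-\gamma-\varphi(c,d)\bigr)\le\gamma[c=p]+\beta+\theta_0[c=c^\ast]\le n(c),
\]
so $r(c,\{b,d\})\ge0$.

\myparagraph{The budget}
We have $|n'|=\tau\le\mu$. It remains to show that
\[
M=\theta_0+\tau+\gamma+\alpha\,|Y-\{b\}|+\beta\,|X-\{a\}|
\]
is at most $\lambda+\mu$. This expression and all the bounds above are symmetric in the two sides, so four cases suffice.
\begin{itemize}
\item $\alpha=\beta=0$. Adding the inequalities~\eqref{eq:halves} gives $M=\theta_0+\tau+\gamma\le\lambda+\mu$.
\item $\alpha,\beta>0$. Then $M\le\theta_0+(\lambda-\theta)+(\mu-\theta)\le\lambda+\mu$.
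\item $\alpha=0<\beta$ and $a\in X$. Then $|X-\{a\}|\le1$, and $\gamma\le\lambda$ gives $\gamma+\beta\le\frac12(\lambda+\mu-\theta)$. By~\eqref{eq:halves}, $M\le\lambda+\mu+\frac12(\theta_2-\theta)\le\lambda+\mu$.
\item $\alpha=0<\beta$ and $a\notin X$. Then $M\le\theta_0+\tau+\mu-\theta$. If $\tau=0$, this is at most $\mu$. Otherwise $\tau=\lambda-\varphi(a,q)\le\lambda-\theta_1$, and $M\le\lambda+\mu+\frac12(\theta_2-\theta_1)-\theta\le\lambda+\mu$. \qedhere
\end{itemize}
\end{proof}

\myparagraph{Remark 1}
The lemma fails for three centers. Let $k\ge4$, let $\varphi(a,\cdot)\equiv2$, and let the other rows of $\varphi$ be those of the metric of the unit star with center $\oo$. Take $\lambda=2$ and $\mu=0$. For every $d\ne a$, the star $(\{a,d\},d)$ requires $n(d)\ge1$, while the budget is $2$.

\begin{lemma}\label{lem:local}
Let $a,b\in\calL$ and $\lambda,\mu\ge0$ be such that $(\lambda\sigma_a,\mu\sigma_b)$ is feasible. For every pointer map $\pi$ there is a $k$-regular, $\pi$-compatible message of the form~\eqref{eq:shape}.
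\end{lemma}
\begin{proof}
For each $l\in\calL$ apply Lemma~\ref{lem:two} with $Y=\{\pi(a),l\}-\{\oo\}$ and $X=\{\pi(b),l\}-\{\oo\}$. Let $r_l$ be the resulting residual. A $\pi$-star with leaf $a$ has center $\pi(a)$, and similarly for $b$. Hence each of these $k$ messages is $\pi$-compatible. Their average is $\pi$-compatible as well and has the form~\eqref{eq:shape}. Let $r$ be its residual.

Consider inequality~\eqref{eq:reg} for a right label $d$ and two left labels. By~\eqref{eq:attract} it is trivial unless these labels are $a$ and a label $c$ attracted by $d$. The number
\[
\omega=r_l(\oo,d)-r_l(a,d)=\varphi(\oo,d)-\varphi(a,d)+\lambda
\]
does not depend on $l$. For $l=d$, the inequality $r_d(\{a,c\},d)\ge0$ says that $r_d(c,d)\ge\omega$. All $r_l(c,d)$ are non-negative, so $r(c,d)\ge\omega/k$. Therefore
\[
r(\oo,d)=r(a,d)+\omega\le r(a,d)+k\,r(c,d).
\]
The mirror images are proved in the same way.
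\end{proof}

\myparagraph{Theorem~\ref{th:dual}}
The $k$-regular compatible collections $h$ form a polyhedron, and
\[
\LB(h)=\min\bigl\{\langle H,z\rangle\ \bigm|\ z\in[0,1]^{V\times\calL}\bigr\}.
\]
We will find, for every such $z$, a point of this polyhedron with $\langle H,z\rangle\ge\OPT$. By the minimax theorem, the supremum of $\LB$ over the polyhedron is then $\OPT$. It is attained because $\LB$ is piecewise linear.

Fix $z$. For each node $i$ let $a_i$ be a label with the largest value $z(i,a_i)$. Let $\zeta_i$ be the largest value among the other labels, and put $w_i=z(i,a_i)-\zeta_i$. Choose a threshold uniformly from $[0,1)$. Set $x_i=a_i$ if $w_i$ exceeds it, and $x_i=\oo$ otherwise. (This is a fractional version of the normalization of cuts in~\cite{IWY}.) The expectation of $g(x)$ is at least $\OPT$. It suffices to show that every term can contribute at least its own expectation to $\langle H,z\rangle$.

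A unary term has expectation $w_ig_i(a_i)$. The vector $z(i,\cdot)-w_i\chi_{a_i}$ is non-negative, and its maximum is attained at least twice. At most one value of $g_i$ is negative, and its absolute value is at most any other value of $g_i$ on $\calL$. So the inner product of this vector with $g_i$ is non-negative, as required.

Now consider an edge $(i,j)$. By symmetry assume that $w_i\ge w_j$. Put $a=a_i$, $b=a_j$, $\lambda=\varphi(a,\oo)\ge0$ and $\mu=\varphi(a,b)-\varphi(a,\oo)$. The expectation of the term is $\lambda w_i+\mu w_j$. Its contribution to $\langle H,z\rangle$ is $Z=\langle u,z(i,\cdot)\rangle+\langle v,z(j,\cdot)\rangle$.

\emph{Case $\mu\ge0$.} We have $\mu\le\varphi(\oo,b)$ by~\eqref{eq:sub}. For $c\in\calL-\{a\}$ and $d\in\calL-\{b\}$, inequalities~\eqref{eq:pair} and~\eqref{eq:two} give
\[
\varphi(a,d)\ge\lambda-\mu,\qquad\varphi(c,b)\ge\mu-\lambda,\qquad\varphi(c,d)\ge-\lambda-\mu.
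\]
Together with~\eqref{eq:nonneg}, this shows that $(\lambda\sigma_a,\mu\sigma_b)$ is feasible. If $\zeta_i\le\zeta_j$, the message from Lemma~\ref{lem:local} satisfies
\begin{align*}
Z-\lambda w_i-\mu w_j&\ge(\lambda-|n|)\,\zeta_i+(\mu-|n'|)\,\zeta_j\\
&=(\lambda+\mu-|n|-|n'|)\,\zeta_i+(\mu-|n'|)(\zeta_j-\zeta_i)\ \ge\ 0.
\end{align*}
If $\zeta_i>\zeta_j$, use the mirror image of Lemma~\ref{lem:local}, which gives $|n|\le\lambda$ in place of $|n'|\le\mu$.

\emph{Case $\mu<0$.} Choose $b'\ne b$ with $z(j,b')=\zeta_j$. We have $\varphi(a,b)=\lambda-|\mu|$. By~\eqref{eq:pair}, $\varphi(a,d)\ge\lambda+|\mu|$ for all $d\in\calL-\{b\}$, and then $\varphi(\oo,b')\ge|\mu|$ by~\eqref{eq:sub}. By~\eqref{eq:two}, $\varphi(c,d)\ge|\mu|-\lambda$ for all $c\in\calL-\{a\}$ and $d\in\calL$. Hence $(\lambda\sigma_a,|\mu|\sigma_{b'})$ is feasible, and we apply Lemma~\ref{lem:local} to it. Feasibility of the resulting message at $(a,b)$ forces $n'(b)\ge|\mu|$. By~\eqref{eq:shape}, $n'=|\mu|\chi_b$ and $|n|\le\lambda$. Therefore
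\[
Z\ge\lambda(w_i+\zeta_i)-\lambda\zeta_i+|\mu|\zeta_j-|\mu|(w_j+\zeta_j)=\lambda w_i+\mu w_j .
\]
This proves Theorem~\ref{th:dual}. \qed

\myparagraph{Theorem~\ref{th:alg}}
After line 1, all residual values other than $r(\oo,\oo)$ are at least $6U$. Those with one argument equal to $\oo$ are at most $12U$. So $h$ is $k$-regular. Also $\OPT\le0$ and $|H(i,a)|\le2U+8U\deg(i)$, so the gap is at most $16kmU$. The bound $K\le k+8\eta\Lambda T\le2k$ holds throughout.

Consider a phase, and let $\gap=\OPT-\LB(h)\le\Gamma$ at its start. Apply Theorem~\ref{th:dual} to the pointer maps of $h$. Since $\epsilon\le1/(8K)$, Proposition~\ref{prop:reach} gives a flow $\xi^\ast$ with $h+\partial\xi^\ast=(1-\epsilon)h+\epsilon h^\ast$. This is a convex combination of $K$-regular collections, so $\Phi_j(\xi^\ast)\le0$ for all $j$ by~\eqref{eq:trunc}. By concavity, $\LB(h+\partial\xi^\ast)\ge\LB(h)+\epsilon\,\gap$.

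Let $p^\nu$ be the normalized weights $y$ used in iteration $\nu$. Comparing $\xi^\nu$ with $\xi^\ast$ in line 5, we get
\begin{equation}
\sum_jp^\nu_j\Phi_j(\xi^\nu)\le\frac\eta\Gamma\bigl(\LB(h+\partial\xi^\nu)-\LB(h)-\epsilon\,\gap\bigr).
\label{eq:oracle}
\end{equation}
For payoffs in $[-1,1]$ and $\delta\le1/2$, the regret bound for multiplicative weights~\cite{AHK} states that every $j'\in J$ satisfies
\[
\sum_{\nu=1}^N\Phi_{j'}(\xi^\nu)\le\sum_{\nu=1}^N\sum_jp^\nu_j\Phi_j(\xi^\nu)+\delta N+\frac{\ln|J|}\delta .
\]
Put $G=\LB(h+\partial\bar\xi)-\LB(h)$. We divide by $N$ and use~\eqref{eq:oracle}, the convexity of $\Phi_j$ and the concavity of $\LB$. This gives
\begin{equation}
\Phi_j(\bar\xi)\le2\delta+\frac\eta\Gamma\,(G-\epsilon\,\gap)\qquad(j\in J).
\label{eq:regret}
\end{equation}
For $j=0$ we obtain $G\ge\epsilon\,\gap-\epsilon\Gamma/2$. So the new gap is at most $(1-\epsilon)\,\gap+\epsilon\Gamma/2\le(1-\epsilon/2)\Gamma$.

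On the other hand $G\le\gap\le\Gamma$, so~\eqref{eq:regret} gives $\Phi_j(\bar\xi)\le2\delta+\eta\le2\eta$. By~\eqref{eq:trunc} and~\eqref{eq:half},
\[
P_j(\bar\xi)\le2\eta\Lambda W_j\le4\eta\Lambda R_j\le8\eta\Lambda\bigl(r^{\bar\xi}(a,b)+r^{\bar\xi}(a',b)\bigr).
\]
The discarded inequalities still hold. Thus the new messages are $(K+8\eta\Lambda)$-regular. \qed

\section{Implementation details}\label{sec:details}

We now derive Theorem~\ref{th:main} from Theorem~\ref{th:alg}.

\myparagraph{Line 5 as a min-cost flow}
Let $D(\ell)$ be the net outflow from a node $\ell\in V\times\calL$, summed over all edges. Then $\LB(h+\partial\xi)=\sum_\ell\min\{0,H(\ell)+D(\ell)\}$. We connect $t$ and $\ell$ by two additional opposite arcs that supply $D(\ell)$, and charge to them the convex cost $-(\eta/\Gamma)\min\{0,H(\ell)+D(\ell)\}$. Line 5 becomes a circulation problem with separable, convex, piecewise linear costs.

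As usual, every linear piece is represented by a parallel arc. An arc of an edge gets a breakpoint only from those inequalities of that edge which involve its head, and there are $O(k^2)$ of them. So we obtain a min-cost flow problem with $O(k^3m)$ arcs. The pieces of infinite capacity have non-negative cost. Hence some optimal circulation contains no cycle made of such pieces alone, and we can cap them by the sum of all finite capacities. The number of problems is $NT=O(k^7\log^4(kmU))$.

\myparagraph{Size of the numbers}
All computations are exact. Suppose that at the start of a phase the messages are integer multiples of $2^{-B}$. Then all capacities and breakpoints are multiples of $2^{-B}/8$, and we can take the flows $\xi^\nu$ to be such multiples too. A phase therefore multiplies the common denominator of the messages by $8N$. It multiplies the bound on their magnitude by $(km)^{O(1)}$.

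The numbers $K$, $\Gamma$ and $\Phi_j(\xi^\nu)$ are dyadic rationals. Each weight $y_j$ is a product of at most $N$ dyadic factors. After multiplying the objective by $\Gamma\sum_jy_j$, the costs are dyadic as well. All numbers thus have $(k\log(mU))^{O(1)}$ bits.

By~\cite[Theorem 1.1]{Brand}, a min-cost flow problem with $m'$ arcs, integer capacities at most $U'$ and integer costs at most $C'$ in absolute value can be solved deterministically in time $m'^{\,1+o(1)}\log U'\log C'$. This gives the total time $m^{1+o(1)}(k\log U)^{O(1)}$.

\myparagraph{Extracting minimizers}
The final collection $h$ is $2k$-regular, and its gap is at most $\Gamma<1/(64k^2m)$. Build its network once more and drop the arcs out of $t$. Add a node $s$. For each $\ell\in V\times\calL$ add an arc $\ell\to t$ of capacity $H(\ell)_+/2$ and an arc $s\to\ell$ of capacity $(-H(\ell))_+/2$. There are at most $4km$ arcs in total. Let $c(x)$ be the capacity of the arcs that leave $S(x)\cup\{s\}$. By~\eqref{eq:gap} and Proposition~\ref{prop:cut},
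\[
2\,c(x)\le g(x)-\LB(h)\le16k\,c(x).
\]
Call an arc \emph{heavy} if its capacity exceeds $\Gamma$. If $x$ is a minimizer, then $c(x)\le\Gamma/2$, so no heavy arc leaves $S(x)\cup\{s\}$. Conversely, if no heavy arc leaves this set, then $g(x)\le\LB(h)+64k^2m\Gamma<\OPT+1$. Since $g$ is integer-valued, $x$ is a minimizer. The heavy arcs thus form the graph of Theorem~\ref{th:main}(a).

For part (b) we proceed as in~\cite{IWY}. Start from the set of nodes reachable from $s$. It is contained in $S(x)\cup\{s\}$ for every minimizer $x$, so it represents a labeling, which is a minimizer by (a). Scan the remaining strongly connected components other than $\{t\}$, successors first. Add a component if all arcs leaving it enter the current set, and the enlarged set still has at most one label for each $i\in V$. This takes $O(km)$ time.

The result is a minimizer $x$ for which $S(x)$ is maximal under inclusion. Indeed, if a minimizer $x'$ had $S(x')\supsetneq S(x)$, the first scanned component in the difference would have been added. Now let $x'$ be any minimizer. By $k$-submodularity, minimizers are closed under $\sqcup$. The minimizer $(x'\sqcup x)\sqcup x$ agrees with $x$ on the nodes labeled by $x$, and with $x'$ elsewhere. By maximality it equals $x$, so $x$ labels every node that $x'$ labels. This completes the proof of Theorem~\ref{th:main}.

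\section{Applications to general pairwise energies}\label{sec:app}

Let $f:\calL^V\to\mathbb Z$ be a sum of $m$ unary and pairwise terms with \emph{arbitrary} integer values in $[-U,U]$. A \emph{$k$-submodular relaxation} of a term is a $k$-submodular extension of it from $\calL$ to $\calD$. By~\cite[Theorem 2]{HI}, each pairwise term has a pointwise largest relaxation, which is half-integral and can be computed in $O(k^4)$ time. For a unary term, the largest relaxation assigns to $\oo$ the average of the two smallest values. All these values are $O(U)$ in magnitude. Let $g$ be the sum of the largest relaxations. It is the tightest relaxation of $f$ that can be obtained term by term.

\begin{cor}\label{cor:map}
(a) In time $m^{1+o(1)}(k\log U)^{O(1)}$ one can compute the lower bound $\min g$ and a minimizer $x$ of $g$ with the largest number of labeled nodes. Some minimizer of $f$ agrees with $x$ on all these nodes.

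(b) A minimizer of $f$ can be computed in time $k^{2d}\,m^{1+o(1)}(k\log U)^{O(1)}$, where $d=\min f-\min g$.
\end{cor}
\begin{proof}
For (a), apply Theorem~\ref{th:main} to $2g$. The last claim is the persistency property of $k$-submodular relaxations~\cite{GK,IWY}.

For (b) we use the branching method of~\cite{IWY}. If the minimizer from Theorem~\ref{th:main}(b) leaves a node $i$ unlabeled, we branch on the $k$ labels of $i$. Fixing a label gives another function of the form~\eqref{eq:g}. No minimizer labels $i$, so the minimum increases by at least $1/2$ in every branch. Following a minimizer of $f$, we therefore reach a fully labeled minimizer of value $\min f$ at depth at most $2d$. We explore the tree level by level. We stop after level $l$ once a full labeling of value at most $\min g+l/2$ has been found, since deeper levels contain only larger values. The best full labeling found is optimal, and the number of calls is $O(k^{2d})$.
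\end{proof}

\myparagraph{Labels on trees}
Suppose that the labels of each variable form a rooted tree. For two labels, let $a\sqcap b$ and $a\sqcup b$ be the two middle nodes of the path between them (which may coincide), with $a\sqcap b$ closer to the root. Functions that are submodular with respect to these operations are called \emph{strongly tree-submodular}~\cite{KolTree}. They include $L^\natural$-convex and $k$-submodular functions.

\begin{cor}
Consider a sum of $m$ unary and pairwise strongly tree-submodular terms with integer values in $[-U,U]$, on arbitrary rooted trees with at most $k$ nodes. It can be minimized in time $m^{1+o(1)}(k\log U)^{O(1)}$.
\end{cor}
\begin{proof}
Start with all variables at their roots. In each step, minimize over the labelings in which every variable keeps its label or moves to a child of it. By~\cite[Theorem 4]{KolTree}, a global minimizer is reached after at most $k$ steps.

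In one step each variable ranges over a star with at most $k$ leaves. We pad it to $k$ leaves with dummy labels, which cost $2U$ more than the center of the star in every term. This preserves submodularity on each orthant and inequality~\eqref{eq:pair}. These two properties characterize $k$-submodularity~\cite{WZ}, so Theorem~\ref{th:main} applies. No minimizer uses a dummy label.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Every pairwise $k$-submodular relaxation can be solved by network flows, with an overhead that is polynomial in $k$ and polylogarithmic otherwise. For a fixed number of labels and polynomially bounded costs, multi-label roof duality thus has the same almost-linear complexity as its binary original. A graph cut representation of the terms is not needed. It is enough that the residuals of regular messages are approximated by cuts, and that regularity can be maintained all the way to the optimum.

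The result is a worst-case bound. We have not optimized the exponents and have not implemented the algorithm. For the Potts model, the method of~\cite{GK} remains much cheaper. Our proof of Lemma~\ref{lem:two} is specific to pairwise terms, and we do not know whether Theorem~\ref{th:main} extends to general $k$-submodular terms of higher arity.

\end{document}
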